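# The Price of Relaxing Wasserstein: Lower and Upper Bounds for Bregman Transport Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Relaxed Wasserstein* (RW) divergence is the optimal transport cost of a Bregman divergence $D_\phi$. It is known to equal a distorted squared Wasserstein distance plus residual terms, which suggests that the two are equally easy to approximate. We study how far this is true. In fixed dimension $d$, the squared Wasserstein distance on $n$ given points can be reproduced, for all weights and within any fixed factor larger than one, by minimum-cost flow in a network with $O(n)$ arcs. For $d\ge4$ we construct smooth functions $\phi$ for which every such uncapacitated network for RW divergence is polynomially larger. We also prove a nearly matching upper bound. If the Hessian of $\phi$ has condition number at most $n^\gamma$, with $d\ge4$ and $0<\gamma\le16/\sqrt d$ fixed, the worst-case number of arcs is
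$$n^{2-\frac{1}{1+\Theta(\gamma d)}+o(1)},$$
where $\Theta$ hides absolute constants. The upper bound comes from a Fourier-analytic count of increasing chains in a convex cone. For quantum relative entropy in dimension five, we show that $n^{4/3-o(1)}$ arcs are needed, and that approximating RW divergence within a constant factor is at least as hard as Hopcroft's point–line incidence problem.

## 1 Introduction

Transport divergences are used to train generative models and to build ambiguity sets for distributionally robust optimization (DRO). Guo et al. (2018) proposed RW divergence for both purposes, replacing the squared distance by the Bregman divergence of a convex function $\phi$. Their theory rests on two comparisons with the squared Wasserstein distance $W_2^2$. RW divergence is dominated by a multiple of $W_2^2$ (their Theorem 3.1), and it equals a distorted $W_2^2$ plus residual terms (their Lemma 3.4; see also Carlier and Jimenez, 2007). The second fact is why RW divergence is regarded as having a computational cost similar to that of $W_2^2$ (Kainth et al., 2023).

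The residual terms, however, can cancel almost all of the Wasserstein term, so the decomposition does not preserve relative error. This matters because $W_2^2$ has a very economical description once a small relative error is allowed. In fixed dimension, a well-separated pair decomposition (Callahan and Kosaraju, 1995) replaces the $n^2$ pairs of points by a network with $O(n)$ arcs. RW divergence would inherit such networks from any version of the decomposition without residual terms, even one that holds only up to a constant factor.

In this paper we determine, up to a constant in the exponent and over a range of parameters, how large these networks must be for RW divergence. The relevant parameter is the condition number $\kappa$ of the Hessian of $\phi$. Well-separated pairs give $O(\kappa^dn)$ arcs. We show that for all integers $k\ge2$ and $m\ge1$ with $m\big(\binom{k+2}2-2\big)\le d$, some $\phi$ requires
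$$\min\{n^{2-2/(k+1)},\ n\kappa^{m(k-1)/8}\}$$
arcs, up to constant and logarithmic factors (Theorem 3.3). In particular, a factor $\kappa^{\Omega(d)}$ is unavoidable for $d\ge4$ and large $n$. Conversely, for every $\phi$ and every fixed integer $\ell\ge1$,
$$n^{2-1/\ell}+n\kappa^{(d+2)/(4\ell)}$$
arcs suffice, again up to such factors (Theorem 3.7). Together these give the exponent in the abstract. For $\kappa=n^\gamma$ with $1/d\ll\gamma\ll1/\sqrt d$, they determine its distance from $2$ within a factor $2+o(1)$ (Corollary 3.7.1). We also give an explicit hard $\phi$ that satisfies the standing assumption of Guo et al. (Theorem 3.8), and a hardness reduction that applies to arbitrary algorithms (Theorem 4.1).

The closest work on Bregman divergences concerns nearest neighbors. The data structures of Abdullah et al. (2012) and Abdelkader et al. (2019) depend on parameters akin to $\kappa$, and Abdullah and Venkatasubramanian (2015) proved that such a dependence is necessary in high dimension. We know of no earlier network lower bound in terms of $\kappa$ in fixed dimension. Networks with auxiliary nodes have been used for Euclidean transport and matching by Andoni and Zhang (2023) and Cabello et al. (2023).

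Our lower bound uses three known ideas. These are the bottleneck argument of Nechiporuk (1969), the random points and slabs of Chazelle (1989), and the squaring map that turns incidences into halfspace problems (Erickson, 1996; Afshani, 2012). The exponent $4/3$ and the quantity $1/\sqrt d$ already appear in those halfspace bounds. We add a product construction and its realization by a smooth $\phi$ of controlled condition number.

Our upper bound uses a count in the style of Kővári et al. (1954). Its main new ingredient is Lemma 3.5, which bounds the number of increasing chains in a cone with an exponent that does not depend on the length of the chain. For chains of length one, estimates of this kind are known from Macbeath regions and Hilbert geometry (Arya et al., 2017; Tholozan, 2017).

Section 2 gives the definitions. Section 3 proves the two bounds and discusses the choice of $\phi$. Section 4 treats computation and DRO, and Section 5 lists what remains open.

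## 2 Background

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\phi^*$ for the convex conjugate of $\phi$. The symbol $|A|$ denotes the cardinality of a finite set or the volume of a body. Inequalities between functions are pointwise. The positive constants $c$ and $C$ may change from line to line. They depend only on $d$ unless stated otherwise.

For $\kappa\ge1$, let $\mathcal F_{d,\kappa}$ be the class of $C^2$ functions $\phi:\mathbb R^d\to\mathbb R$ such that
$$(L/\kappa)I_d\preceq\nabla^2\phi\preceq LI_d$$
everywhere, for some $L>0$.

### 2.2 Relaxed Wasserstein Divergence

**Definition 2.1** (Guo et al., 2018). *For strictly convex and differentiable $\phi$, let*
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad W_{D_\phi}(\mathbb P,\mathbb Q)=\inf_\pi\int D_\phi\,d\pi,$$
*where $\pi$ ranges over the couplings of $\mathbb P$ and $\mathbb Q$.*

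We use the identity
$$D_\phi(x,y)=\phi(x)+\phi^*(w)-\langle x,w\rangle,\qquad w=\nabla\phi(y).\tag1$$
If $I_d\preceq\nabla^2\phi\preceq\kappa I_d$ on $\mathbb R^d$, the following inequalities are standard (Nesterov, 2004, Section 2.1):
$$\tfrac12\|x-y\|^2\le D_\phi(x,y)\le\tfrac\kappa2\|x-y\|^2,\tag2$$
$$\tfrac1{2\kappa}\|\nabla\phi(x)-\nabla\phi(y)\|^2\le D_\phi(x,y)\le\|x-y\|\,\|\nabla\phi(x)-\nabla\phi(y)\|.\tag3$$

### 2.3 Transport Networks

**Definition 2.2.** *A network for finite sets $X,Y\subset\mathbb R^d$ is a finite directed graph $G$ with nonnegative arc lengths. It has a source $s_x$ without incoming arcs for each $x\in X$, and a sink $t_y$ without outgoing arcs for each $y\in Y$, all distinct. Its other nodes are arbitrary.*

*Let $W_G(\mathbb P,\mathbb Q)$ be the minimum cost of an uncapacitated flow with supplies $\mathbb P$ and demands $\mathbb Q$. The network has distortion $K$ if*
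$$W_{D_\phi}(\mathbb P,\mathbb Q)\le W_G(\mathbb P,\mathbb Q)\le K\,W_{D_\phi}(\mathbb P,\mathbb Q)$$
*for all distributions $\mathbb P$ on $X$ and $\mathbb Q$ on $Y$.*

By taking point masses, and conversely by decomposing flows into paths, this condition is equivalent to
$$D_\phi(x,y)\le\operatorname{dist}_G(s_x,t_y)\le K D_\phi(x,y)\qquad(x\in X,\ y\in Y).\tag4$$

Let $S_K(\phi,n)$ be the least number of arcs that suffices for distortion $K$ whenever $|X|,|Y|\le n$. Let $S_K(d,\kappa,n)$ be its maximum over $\phi\in\mathcal F_{d,\kappa}$. Always $n\le S_K(\phi,n)\le n^2$.

A *rectangle* is a set $X'\times Y'\subset X\times Y$. Its *weight* is $|X'|+|Y'|$.

## 3 The Network Size of RW Divergence

### 3.1 Lower Bound

We begin with Nechiporuk's argument, adapted to arcs with lengths.

**Lemma 3.1.** *Let $t\ge2$ be an integer and $\sigma>0$. Suppose that $D_\phi\le\sigma$ on a set $E\subset X\times Y$, and that there is no $t\times t$ rectangle on which $D_\phi\le2K\sigma$. Then every network of distortion $K$ has at least $|E|/t^2$ arcs.*

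*Proof.* For a node $v$, put
$$X_v=\{x:\operatorname{dist}_G(s_x,v)\le K\sigma\},\qquad Y_v=\{y:\operatorname{dist}_G(v,t_y)\le K\sigma\}.$$
By (4), $D_\phi\le2K\sigma$ on $X_v\times Y_v$. Hence $|X_v|<t$ or $|Y_v|<t$.

For $(x,y)\in E$, take a path $s_x=v_0,\dots,v_q=t_y$ of length at most $K\sigma$. Note that $|X_{v_0}|=|Y_{v_q}|=1$. Let $i<q$ be the largest index with $|X_{v_i}|<t$. Then $|Y_{v_{i+1}}|<t$ and $(x,y)\in X_{v_i}\times Y_{v_{i+1}}$. Charge $(x,y)$ to the arc $v_iv_{i+1}$. Every arc receives fewer than $t^2$ charges. $\square$

Next we build a cost with many cheap pairs and no large cheap rectangle. Fix $k\ge2$ and $m\ge1$. In $\mathbb R^{k+1}$, with coordinates numbered $0,\dots,k$, let
$$\mathcal A=\{1\}\times[0,1]^k,\qquad\mathcal B=[-1,0]^k\times\{1\}.$$
For $\alpha=(\alpha^1,\dots,\alpha^m)\in\mathcal A^m$ and $\beta\in\mathcal B^m$, put
$$h(\alpha,\beta)=\sum_{p=1}^m\langle\alpha^p,\beta^p\rangle^2 .$$

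**Lemma 3.2.** *Let $n\ge2$, define $\delta>0$ by*
$$n^2\big(4^k(k+1)!\,\delta^{k+1}\big)^m=\tfrac12,$$
*and let $0<\tau\le\delta^2$. There are distinct $\alpha_1,\dots,\alpha_n\in\mathcal A^m$, distinct $\beta_1,\dots,\beta_n\in\mathcal B^m$, and an integer $2\le t\le C\log n$ such that*

1. *at least $cn^2\tau^{m/2}-1$ pairs satisfy $h(\alpha_i,\beta_j)\le\tau$;*
2. *there is no $t\times t$ rectangle on which $h\le\delta^2$.*

*The constants depend only on $k$ and $m$.*

*Proof.* Choose all vectors independently and uniformly.

Consider one block of one pair. With probability $(2k)^{-k}$, the first $k$ coordinates of $\beta^p$ lie in $[-1/(2k),0]$. In that case $\langle\alpha^p,\beta^p\rangle$ is the last coordinate of $\alpha^p$ minus an independent number in $[0,1/2]$. Since $\sqrt{\tau/m}\le\delta\le1/2$, it follows that
$$\Pr\big(h(\alpha_i,\beta_j)\le\tau\big)\ge\big((2k)^{-k}\sqrt{\tau/m}\big)^m=c\tau^{m/2}.$$

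Let $u=m(k+1)$ and $t=u+\lceil(4u+2)\log_2n\rceil$. Suppose that $h\le\delta^2$ on $I\times J$, where $|I|=|J|=t$. For each $p$, choose a $(k+1)$-subset $I_p\subset I$ that maximizes $V_p=|\det(\alpha^p_i)_{i\in I_p}|$. Define $J_p$ and $V'_p$ in the same way from the $\beta_j^p$. These determinants are almost surely nonzero, and
$$V_pV_p'=\big|\det(\langle\alpha_i^p,\beta_j^p\rangle)_{I_p\times J_p}\big|\le(k+1)!\,\delta^{k+1}.\tag5$$

By Cramer's rule, each $\alpha_i^p$ with $i\in I$ is a combination of the vectors indexed by $I_p$, with coefficients in $[-1,1]$. The coefficients sum to one, because all zeroth coordinates equal one. So $\alpha^p_i$ lies in a set of $k$-dimensional volume at most $2^kV_p$ that is determined by those vectors. Likewise, each $\beta^p_j$ with $j\in J$ lies in a set of volume at most $2^kV'_p$.

Enlarge $\bigcup_pI_p$ and $\bigcup_pJ_p$ to sets $I_0\subset I$ and $J_0\subset J$ of size exactly $u$. There are at most $n^{4u}n^{2(t-u)}$ choices for all the index sets. Fix one choice, and condition on vectors indexed by $I_0$ and $J_0$ that satisfy (5). The remaining vectors lie in the required sets with probability at most $\prod_p(4^kV_pV'_p)^{t-u}$. Hence property 2 fails with probability at most
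$$n^{4u}\Big(n^2\big(4^k(k+1)!\,\delta^{k+1}\big)^m\Big)^{t-u}\le n^{-2}.$$
This event contributes at most $1$ to the expected number of pairs in property 1. So some outcome has both properties. $\square$

We now realize $h$ as a Bregman divergence. Put $d_k=\binom{k+2}2-2$, so that $d_2=4$ and $k+1\le d_k\le k^2$.

**Theorem 3.3** (Lower bound). *Let $k\ge2$ and $m\ge1$ be integers with $md_k\le d$. For all $n\ge2$ and $\kappa,K\ge1$, there is a $C^\infty$ function $\phi\in\mathcal F_{d,\kappa}$ with*
$$S_K(\phi,n)\ \ge\ \frac{c}{K^{d/4}\log^2n}\,\min\Big\{n^{2-\frac2{k+1}},\ n\kappa^{\frac{m(k-1)}8}\Big\}.$$

*Proof.* Apply Lemma 3.2 with $n_0$ in place of $n$. The parameters $n_0$ and $\tau$ are chosen in Step 3. Write $h_{ij}=h(\alpha_i,\beta_j)$, and discard every row and column that has no entry at most $\tau$.

*Step 1: linearization.* The expansion of $\langle\alpha^p,\beta^p\rangle^2$ has one term for each unordered pair of coordinates. The term $(0,0)$ depends only on $\beta^p$, and the term $(k,k)$ depends only on $\alpha^p$. There are $d_k$ other terms. After padding with zeros, we obtain
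$$h_{ij}=a_i+b_j-\langle x_i,w_j\rangle,\qquad x_i,w_j\in\mathbb R^d,$$
where $|a_i|,|b_j|,\|x_i\|,\|w_j\|\le M:=2d$. The vector $x_i$ determines $\alpha_i$, and $w_j$ determines $\beta_j$.

Let $F(z)=\max_j\{\langle z,w_j\rangle-b_j\}$. This function is convex and $M$-Lipschitz. It satisfies $|F(0)|\le M$ and $a_i-\tau\le F(x_i)\le a_i$.

*Step 2: smoothing.* Choose $R=R(d)$ so that $F(z)\ge\|z\|^2-R$ whenever $\|z\|\le M+1$, and put
$$F_1(z)=\max\big\{F(z)+\tfrac\tau2\|z\|^2,\ \|z\|^2-R\big\}.$$
Since $\tau\le1$, the function $F_1$ is $\tau$-strongly convex. Moreover, $F_1-\|\cdot\|^2+R$ is $C$-Lipschitz and is supported in a ball of radius $C$.

Let $\phi_0$ be the convolution of $F_1$ with a standard even mollifier of radius $\tau$. Then $\phi_0=\|\cdot\|^2+g+\text{const}$, where $g$ is smooth with compact support, and
$$\tau I_d\preceq\nabla^2\phi_0\preceq(C/\tau)I_d .\tag6$$
Jensen's inequality gives $\phi_0\ge F_1\ge F$, and the choice of $R$ gives $\phi_0(x_i)\le F(x_i)+C\tau$. Thus $|\phi_0(x_i)-a_i|\le C\tau$.

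From $\phi_0\ge F$ we also get $\phi_0^*(w_j)\le b_j$. Taking $i$ with $h_{ij}\le\tau$ gives
$$\phi_0^*(w_j)\ge\langle x_i,w_j\rangle-\phi_0(x_i)\ge b_j-C\tau .$$
By (6), $\nabla\phi_0$ is a bijection of $\mathbb R^d$. Put $y_j=(\nabla\phi_0)^{-1}(w_j)$. Then (1) yields
$$|D_{\phi_0}(x_i,y_j)-h_{ij}|\le C_1\tau,\qquad C_1=C_1(d).\tag7$$

*Step 3: parameters.* Put $\sigma=(1+C_1)\tau$, and choose $\tau$ so that $3K\sigma=\delta^2$. By (7), $h_{ij}\le\tau$ implies $D_{\phi_0}(x_i,y_j)\le\sigma$. Also, $D_{\phi_0}(x_i,y_j)\le2K\sigma$ implies $h_{ij}\le\delta^2$.

By (6), the condition number of $\phi_0$ is at most $C_2K^2n_0^{8/(m(k+1))}$, where $C_2=C_2(d)$. Accordingly, let
$$\nu=\min\Big\{n,\big(\kappa/(C_2K^2)\big)^{m(k+1)/8}\Big\},\qquad n_0=\lfloor\nu\rfloor,\qquad\Delta=K^{-m/2}\nu^{\frac{k-1}{k+1}}.$$
Since $m/2+m(k-1)/4\le d/4$, it suffices to prove $S_K(\phi,n)\ge cn\Delta/\log^2n$.

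If $\Delta$ is below a sufficiently large constant, this follows from $S_K\ge n$ with a quadratic $\phi$. Otherwise $n_0\ge2$, we have $\phi_0\in\mathcal F_{d,\kappa}$, and Lemma 3.2 gives at least $cn_0\Delta$ pairs with $D_{\phi_0}\le\sigma$.

*Step 4: copies.* Take $\lfloor n/n_0\rfloor$ points $z_q$ that are far apart, and put
$$\phi(z)=\|z\|^2+\sum_qg(z-z_q),\qquad X=\{x_i+z_q\},\qquad Y=\{y_j+z_q\}.$$
Then $\phi$ satisfies (6), and $D_\phi(x_i+z_q,y_j+z_q)=D_{\phi_0}(x_i,y_j)$. If the spacing is large enough, strong convexity makes all costs between different copies exceed $2K\sigma$.

So at least $cn\Delta$ pairs have cost at most $\sigma$, while no $t\times t$ rectangle has all costs at most $2K\sigma$. Lemma 3.1 completes the proof. $\square$

### 3.2 Upper Bound

We now show that no construction does much better. The first step is that the Laplace transform between a convex cone and its dual is bounded on $L^2$. This is classical on the half-line; see Ostrogorski (1988) for related inequalities on homogeneous cones.

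**Lemma 3.4.** *Let $f,g\in L^2(\mathbb R^r)$ be nonnegative with bounded supports. Suppose that $\langle z,w\rangle\ge0$ whenever $f(z)g(w)>0$. Then*
$$\iint f(z)g(w)e^{-\langle z,w\rangle}\,dz\,dw\le(4\pi)^{r/2}\|f\|_{L^2}\|g\|_{L^2}.$$

*Proof.* For $s\ge0$, the function $\zeta\mapsto e^{-s\zeta}(2\zeta/(1+\zeta))^r$ is holomorphic and bounded on $\operatorname{Re}\zeta\ge0$. The Poisson formula at $\zeta=1$ gives
$$e^{-s}=\int_{\mathbb R}e^{-ist}\Big(\frac{2it}{1+it}\Big)^r\frac{dt}{\pi(1+t^2)}.$$
By Plancherel's theorem,
$$\Big|\iint f(z)g(w)e^{-it\langle z,w\rangle}\,dz\,dw\Big|\le(2\pi/|t|)^{r/2}\|f\|_{L^2}\|g\|_{L^2}.$$
Substitute $s=\langle z,w\rangle$ and apply Fubini's theorem. The result follows from
$$\Big|\frac{2it}{1+it}\Big|^r|t|^{-r/2}=\Big(\frac{4|t|}{1+t^2}\Big)^{r/2}\le2^{r/2}.\qquad\square$$

In the next two lemmas, $V$ is an $r$-dimensional space of real functions on a finite set $Y$, and $V$ contains the constants. Put $\lambda=2(r+1)$. Two strictly positive functions $z,z'\in V$ are *close* if $z\le\lambda z'$ and $z'\le\lambda z$. A set is *separated* if no two distinct members are close.

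**Lemma 3.5** (Counting chains). *Let $U\ge1$, and let $\mathcal N\subset\{z\in V:1\le z\le U\}$ be separated. For every $\ell\ge1$, the number of sequences $(z_1,\dots,z_\ell)\in\mathcal N^\ell$ with $z_i\le\lambda^2z_{i+1}$ for all $i<\ell$ is at most $C_r^{\ell+1}U^{r/2}$. The constant $C_r$ depends only on $r$.*

*Proof.* Identify $V$ with $\mathbb R^r$, and write $z(y)=\langle z,e_y\rangle$. The vectors $e_y$ span $\mathbb R^r$. Let $\Gamma$ be the convex cone they generate. For strictly positive $z\in V$, define
$$[0,z]=\{z'\in V:0\le z'\le z\},\qquad v(z)=|[0,z]|,\qquad P_z=\{w\in\Gamma:\langle z,w\rangle\le1\}.$$
The body $P_z$ is the convex hull of $0$ and the points $e_y/z(y)$.

*A volume inequality.* Choose $w_1,\dots,w_r\in P_z$ whose determinant has the largest absolute value $\omega$. Then $|P_z|\ge\omega/r!$. By Cramer's rule, every point of $P_z$ has coordinates in $[-1,1]$ in this basis.

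Consequently, $\sum_i|\langle z',w_i\rangle|\le1/2$ implies $-z/2\le z'\le z/2$, that is, $z/2+z'\in[0,z]$. The set of such $z'$ has volume $1/(r!\,\omega)$. Therefore
$$v(z)\,|P_z|\ge(r!)^{-2}.\tag8$$

*Disjoint cells.* Let $\bar w_z$ be the centroid of $P_z$, and put
$$A_z=z+[0,z],\qquad B_z=\tfrac12(\bar w_z+P_z)\subset P_z .$$
If $A_z$ meets $A_{z'}$, then $z\le2z'$ and $z'\le2z$, so $z$ and $z'$ are close.

The same conclusion holds if there is a point $w'\in B_z\cap B_{z'}$. Indeed, Minkowski's centroid theorem (Bonnesen and Fenchel, 1934) states that $\bar w_z-(w-\bar w_z)/r\in P_z$ for all $w\in P_z$. Hence $(r+1)\bar w_z-w\in\Gamma$. Since $2w'-\bar w_z\in\Gamma$, we get $\lambda w'-w\in\Gamma$. Take $w=e_y/z(y)$ and pair with $z'$ to obtain
$$z'(y)/z(y)\le\lambda\langle z',w'\rangle\le\lambda .$$
By symmetry, $z$ and $z'$ are close.

Thus, on a separated set, the cells $A_z$ are pairwise disjoint, and so are the cells $B_z$. In particular, $|\mathcal N|\le v(2U)/v(1)<\infty$.

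*An operator bound.* For finite separated sets $\mathcal N_1$ and $\mathcal N_2$, consider the matrix
$$T(z,z')=1_{\{z\le\lambda^2z'\}}\sqrt{v(z)/v(z')},\qquad z\in\mathcal N_1,\ z'\in\mathcal N_2.$$
Given nonnegative unit vectors $\xi$ and $\xi'$, put
$$f=\sum_z\xi_z|A_z|^{-1/2}1_{A_z},\qquad g=\sum_{z'}\xi'_{z'}|B_{z'}|^{-1/2}1_{B_{z'}} .$$
Both functions have $L^2$ norm one. The inner product is nonnegative on every $A_z\times B_{z'}$, and it is at most $2\lambda^2$ there when $z\le\lambda^2z'$. By (8),
$$|A_z||B_{z'}|\ge2^{-r}(r!)^{-2}v(z)/v(z').$$
Lemma 3.4 now gives $\xi^\top T\xi'\le C_r:=e^{2\lambda^2}r!\,(8\pi)^{r/2}$. As $T$ has nonnegative entries, its operator norm is at most $C_r$.

*Telescoping.* Multiply the $\ell+1$ matrices attached to the successive sets $\{1\},\mathcal N,\dots,\mathcal N,\{U\}$, where $1$ and $U$ denote constant functions. The product is a scalar, and it is at most $C_r^{\ell+1}$. Each sequence in the statement contributes exactly $\sqrt{v(1)/v(U)}=U^{-r/2}$ to it. $\square$

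The next lemma turns this count into a cover of small weight.

**Lemma 3.6.** *Let $|X|,|Y|\le n$ and $U\ge1$. For $x\in X$, let $a_x\in V$ satisfy $0\le a_x\le U$. For every integer $\ell\ge1$ and every $0<\eta\le1$, the set $E=\{(x,y):a_x(y)\le1\}$ can be covered by rectangles on which $a_x(y)\le1+\eta$, with total weight at most*
$$C_{r,\ell,\eta}\big(n^{2-1/\ell}+nU^{r/(2\ell)}\big)\log(2n).$$

*Proof.* Let $\mathcal N$ be a maximal separated subset of $\{z\in V:1\le z\le1+\ell U\}$. To each tuple $(x_1,\dots,x_\ell)\in X^\ell$, assign a chain $(z_1,\dots,z_\ell)\in\mathcal N^\ell$ in which $z_i$ is close to $1+a_{x_1}+\dots+a_{x_i}$. Then $z_i\le\lambda^2z_{i+1}$. By Lemma 3.5, at most $N=C_{r,\ell}U^{r/2}$ distinct chains occur.

For $z\in\mathcal N$, define the rectangle
$$R_z=\{x:a_x\le\lambda z\}\times\{y:z(y)\le\lambda(\ell+1)\}.$$
On $R_z$ we have $a_x(y)\le\Lambda:=\lambda^2(\ell+1)$. If $(x_i,y)\in E$ for all $i$, then $(x_i,y)\in R_{z_i}$ for all $i$. In particular, the $R_z$ cover $E$.

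*Finding an efficient rectangle.* Regard a nonempty set $E'\subset E$ as a bipartite graph. Let $t\ge1$ be the largest minimum degree of a subgraph of any of the graphs $E'\cap R_z$. Repeatedly deleting a vertex of minimum degree orients each $E'\cap R_z$ so that all out-degrees are at most $t$. Fix one such orientation for each $z$.

We count the tuples $(y,x_1,\dots,x_\ell)$ with all $(x_i,y)\in E'$, reading the direction of the $i$th edge in $R_{z_i}$. There are two cases.

- All edges point away from $y$. Given $y$ and the chain, each $x_i$ has at most $t$ possible values. There are at most $nNt^\ell$ such tuples.
- Some edge points toward $y$. Given $(x_1,\dots,x_\ell)$ and the index of that edge, $y$ has at most $t$ possible values. There are at most $\ell tn^\ell$ such tuples.

By convexity,
$$\frac{|E'|^\ell}{n^{\ell-1}}\le\sum_y\deg_{E'}(y)^\ell\le nNt^\ell+\ell tn^\ell .$$
Hence $|E'|\le tH$, where $H=nN^{1/\ell}+2n^{2-1/\ell}$.

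A subgraph of minimum degree $t$ spans a rectangle $X'\times Y'$ inside some $R_z$. If this rectangle contains $q$ edges of $E'$, its weight is at most $2q/t\le2Hq/|E'|$.

*Covering.* Start with $E'=E$. Select such a rectangle, delete its edges, and repeat. The total weight is at most $2H\sum_{i\le n^2}1/i=O(H\log(2n))$.

It remains to reduce $\Lambda$ to $1+\eta$. For a selected rectangle $X'\times Y'$, the restrictions $a_x|_{Y'}$ with $x\in X'$ lie in a sup-norm ball of radius $\Lambda$, in a space of dimension at most $r$. So $X'$ splits into at most $(1+4\Lambda/\eta)^r$ classes of diameter at most $\eta$. Pair each class with those $y\in Y'$ that are adjacent in $E$ to one of its members. These rectangles have the required properties. $\square$

**Theorem 3.7** (Upper bound). *For all integers $d,\ell\ge1$ and $n\ge2$, all $\kappa\ge1$, and all $0<\varepsilon\le1$,*
$$S_{1+\varepsilon}(d,\kappa,n)\le C_{d,\ell,\varepsilon}\Big(n^{2-\frac1\ell}+n\kappa^{\frac{d+2}{4\ell}}\Big)\log^2(n\kappa).$$

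*Proof.* Constants in this proof may depend on $d$, $\ell$ and $\varepsilon$. Normalize $I_d\preceq\nabla^2\phi\preceq\kappa I_d$, define $\eta$ by $(1+\eta)^4=1+\varepsilon$, and put
$$\Psi=\big(n^{1-1/\ell}+\kappa^{(d+2)/(4\ell)}\big)\log n.$$

*Step 1: one scale.* Let $\sigma>0$, and let $Z'\subset\mathbb R^d$ have at most $2n$ points. We claim that the pairs in $Z'\times Z'$ with $D_\phi\le\sigma$ can be covered by rectangles on which $D_\phi\le(1+\eta)\sigma$, with total weight at most $C|Z'|\Psi$.

Map each point $z$ to $(z/\sqrt\sigma,\ \nabla\phi(z)/\sqrt{\kappa\sigma})\in\mathbb R^{2d}$, and partition $\mathbb R^{2d}$ into unit cubes. By (2) and (3), a pair with $D_\phi\le\sigma$ lands in two cubes at distance at most $2$. Each cube belongs to at most $C$ such pairs of cubes.

On any such pair of cubes, (3) gives $0\le D_\phi/\sigma\le C\sqrt\kappa$. By (1), all functions $D_\phi(x,\cdot)$ lie in the span of $1$, $\phi^*\circ\nabla\phi$ and the $d$ components of $\nabla\phi$. Apply Lemma 3.6 with $r\le d+2$ and $U=C\sqrt\kappa$, and sum over the pairs of cubes. This proves the claim.

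*Step 2: clusters.* Let $Z=X\cup Y$, and let $\sigma$ range over the integer powers of $1+\eta$. Put $\rho_\sigma=\eta\sqrt\sigma/(10\kappa)$. The *clusters at scale $\sigma$* are the components of the graph that joins points of $Z$ at distance at most $\rho_\sigma/(2n)$. They have diameter at most $\rho_\sigma$. Over all scales, the distinct clusters form a tree under inclusion with at most $4n$ nodes.

Both partial gradients of $D_\phi(x,y)$ have norm at most $\kappa\|x-y\|$. Suppose that $x,x'$ share a cluster at scale $\sigma$, that $y,y'$ do too, and that $D_\phi(x,y)\le4\sigma$. Then (2) gives $\|x-y\|\le3\sqrt\sigma$, so
$$|D_\phi(x',y')-D_\phi(x,y)|\le2\kappa\rho_\sigma(3\sqrt\sigma+2\rho_\sigma)\le\eta\sigma.\tag9$$

Call a cluster at scale $\sigma$ *active* if its distance to the rest of $Z$ is at most $\sqrt{2\sigma}$. That distance also exceeds $\rho_\sigma/(2n)$, so a given cluster is active at no more than $C\log(n\kappa)$ scales.

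At each scale, choose a representative point of every active cluster. Apply Step 1 to the representatives with threshold $(1+\eta)\sigma$. The total weight over all scales is at most $Cn\Psi\log(n\kappa)$.

*Step 3: the network.* Take two copies of the cluster tree, one directed upward and one downward. Attach the sources to the leaves of the first and the sinks to the leaves of the second. Join $s_x$ to $t_x$ for $x\in X\cap Y$. All these arcs have length zero.

For each rectangle at scale $\sigma$, add one node. It receives arcs of length zero from the rectangle's row clusters in the upward tree. It sends arcs of length $(1+\eta)^3\sigma$ to its column clusters in the downward tree. The number of arcs is as claimed.

Suppose a path from $s_x$ to $t_y$ uses a node of scale $\sigma$. The corresponding representatives have cost at most $(1+\eta)^2\sigma\le4\sigma$. By (9), $D_\phi(x,y)\le(1+\eta)^3\sigma$, which is the length of the path. This proves the first inequality in (4).

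For the second, let $x\ne y$, and choose the scale with $D_\phi(x,y)\le\sigma<(1+\eta)D_\phi(x,y)$. By (2), $\rho_\sigma<\|x-y\|\le\sqrt{2\sigma}$. So $x$ and $y$ lie in distinct active clusters. By (9), their representatives have cost at most $(1+\eta)\sigma$, and hence lie in a rectangle. This gives a path of length $(1+\eta)^3\sigma\le(1+\varepsilon)D_\phi(x,y)$. $\square$

**Corollary 3.7.1** (The exponent). *Fix $d\ge4$, $K>1$ and $\gamma>0$. Let $e$ be any limit point of $\log S_K(d,n^\gamma,n)/\log n$ as $n\to\infty$.*

1. *If $\gamma\le16/\sqrt d$, then*
$$2-\frac1{1+\gamma d/96}\ \le\ e\ \le\ 2-\frac1{1+3\gamma d/4}.$$
2. *Along any sequence of parameters with $\gamma d\to\infty$ and $\gamma\sqrt d\to0$,*
$$\frac{4-o(1)}{\gamma d}\ \le\ 2-e\ \le\ \frac{8+o(1)}{\gamma d}.$$

*Proof.* Put $\theta=\gamma(d+2)/4\le3\gamma d/8$. Theorem 3.7 with $\ell=1$ gives $e\le1+\theta$. With $\ell=\lceil\theta\rceil+1$ it gives $e\le2-1/(\lceil\theta\rceil+1)$, which implies the first inequality of part 2. Using the first bound for $\theta\le1/2$ and the second otherwise, we get $e\le2-1/(1+2\theta)$. This proves the upper bound in part 1.

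Whenever $md_k\le d$, Theorem 3.3 gives
$$e\ge1+\frac{k-1}{k+1}\min\Big\{1,\frac{\gamma m(k+1)}8\Big\}.\tag{10}$$

For part 1, put $w=\gamma d/16\le\sqrt d$. Take $k=\max\{2,\lfloor w\rfloor\}$ and $m=\lfloor d/k^2\rfloor\ge d/(2k^2)$. The minimum in (10) is at least $\min\{1,w/k\}$. If $w<2$, then $e\ge1+w/6$. If $w\ge2$, then $e\ge2-2/(k+1)$ and $(k-1)/2\ge w/6$. In both cases $e\ge2-1/(1+w/6)$.

For part 2, fix $0<\zeta<1$, and take $k=\lfloor(1-\zeta)\gamma d/4\rfloor$ and $m=\lfloor d/d_k\rfloor$. Then $k\to\infty$ and $k^2/d\to0$, so $m=(2+o(1))d/k^2$. The minimum in (10) is eventually $1$, and thus $2-e\le2/(k+1)$. Now let $\zeta\to0$. $\square$

### 3.3 Choices of $\phi$

The function in Theorem 3.3 is built for the instance. A single familiar function is already hard. On the space of traceless real symmetric $(k+1)\times(k+1)$ matrices, with the Frobenius norm, let
$$\phi_k(H)=\log\operatorname{tr}e^H,\qquad\rho_H=e^H/\operatorname{tr}e^H.$$
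This space has dimension $\binom{k+2}2-1$. The Bregman divergence is the quantum relative entropy
$$D_{\phi_k}(x,y)=\operatorname{tr}\rho_y(\log\rho_y-\log\rho_x).$$
The Hessian in a direction $A$ is the Kubo–Mori variance of $A$ under $\rho_H$. It is positive for nonscalar $A$ and is at most $\operatorname{tr}\rho_HA^2\le\|A\|^2$. Thus $0\prec\nabla^2\phi_k\preceq I$, as assumed by Guo et al. (2018).

**Theorem 3.8.** *For all integers $k,n\ge2$ and all $K\ge1$,*
$$S_K(\phi_k,n)\ge c_k\,\frac{n^{2-2/(k+1)}}{\sqrt K\,\log^2n}.$$
*In particular, fixed distortion requires $n^{4/3-o(1)}$ arcs in dimension five.*

*Proof.* Let $\alpha,\beta\in\mathbb R^{k+1}$ with $\|\beta\|\ge1$, and let $T>0$ and $T'\ge T\|\alpha\|^2$. Let $x(\alpha)$ and $y(\beta)$ be the traceless parts of $-T\alpha\alpha^\top$ and $T'\beta\beta^\top$. Adding a scalar matrix to $H$ does not change $\rho_H$, so
$$D_{\phi_k}(x,y)=T\alpha^\top\rho_y\alpha+\log\operatorname{tr}e^{-T\alpha\alpha^\top}+\operatorname{tr}\rho_y\log\rho_y .$$
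The sum of the last two terms has absolute value at most $\log(k+1)$. Furthermore,
$$\rho_y=(1-\epsilon)\frac{\beta\beta^\top}{\|\beta\|^2}+\frac{\epsilon I}{k+1},\qquad0\le\epsilon\le(k+1)e^{-T'}.$$
Since $T\|\alpha\|^2e^{-T'}\le1$, we obtain
$$\Big|D_{\phi_k}(x(\alpha),y(\beta))-T\frac{\langle\alpha,\beta\rangle^2}{\|\beta\|^2}\Big|\le2(k+1).\tag{11}$$

Apply Lemma 3.2 with $m=1$ and $\tau=\delta^2/(3K\sigma(k+1))$, where $\sigma=2k+3$. Take $T=1/\tau$ and $T'=(k+1)T$. The maps $x$ and $y$ are injective on $\mathcal A$ and $\mathcal B$, where all squared norms lie in $[1,k+1]$.

By (11), $h\le\tau$ implies $D_{\phi_k}\le\sigma$, and $D_{\phi_k}\le2K\sigma$ implies $h\le\delta^2$. Lemma 3.1, together with $S_K\ge n$, gives the result. $\square$

## 4 Applications

### 4.1 Computing RW Divergence

For polynomially bounded integer points in fixed dimension, $W_2^2$ between empirical distributions can be approximated within any fixed factor larger than one in almost linear time. One applies the flow algorithm of Chen et al. (2022) to the network of well-separated pairs.

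For RW divergence, such an algorithm would also solve *Hopcroft's problem*. The input consists of nonzero vectors $p_1,\dots,p_n,l_1,\dots,l_n\in\mathbb Z^3$, which represent points and lines in the projective plane. The question is whether some $\langle p_i,l_j\rangle$ vanishes. The best bound known to us is $O(n^{4/3})$ arithmetic operations (Chan and Zheng, 2022). Related reductions appear in Williams (2018) and Rohatgi (2019).

**Theorem 4.1.** *Let $K\ge1$ be an integer. An instance of Hopcroft's problem with entries bounded by $M$ can be transformed, in $O(n)$ arithmetic operations, into two empirical distributions $\mathbb P,\mathbb Q$ in the five-dimensional domain of $\phi_2$. Each consists of $2n+1$ integer matrices with entries of $O(\log(2nKM))$ bits. Any number between $W_{D_{\phi_2}}(\mathbb P,\mathbb Q)$ and $K\,W_{D_{\phi_2}}(\mathbb P,\mathbb Q)$ decides the instance.*

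*Proof.* Take $M$ to be an integer, and let $o=(1,R,R^2)$ with $R=M+2$. No input vector is parallel to $o$, and by Cauchy's bound on polynomial roots, none is orthogonal to it. Using the cross product, form two lists of length $N=2n+1$:
$$\alpha:\ (p_i)_i,\ o,\ (o\times l_j)_j,\qquad\qquad\beta:\ (o\times p_i)_i,\ o,\ (l_j)_j .$$

Suppose that $p_i\perp l_j$. Match $p_i$ with $l_j$, match $o$ with $o\times p_i$, and match $o\times l_j$ with $o$. Match every other $p_{i'}$ with $o\times p_{i'}$, and every other $o\times l_{j'}$ with $l_{j'}$. All matched pairs are orthogonal.

If there is no incidence, the $n+1$ vectors $p_1,\dots,p_n,o$ can be orthogonal only to the $n$ entries $o\times p_i$ of the second list. Every perfect matching then contains a pair with $\langle\alpha,\beta\rangle^2\ge1$.

Let $B$ be an integer, polynomial in $M$, that bounds the norms of all listed vectors. Put $T=12KNB^2$ and $T'=TB^2$. Let $\mathbb P$ and $\mathbb Q$ be the empirical distributions of the matrices $x(\alpha)$ and $y(\beta)$ in (11). These matrices are integral because $3$ divides $T$ and $T'$.

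If there is an incidence, (11) gives $W_{D_{\phi_2}}(\mathbb P,\mathbb Q)\le6$. Otherwise, since some optimal coupling is a matching and all costs are nonnegative,
$$W_{D_{\phi_2}}(\mathbb P,\mathbb Q)\ge(T/B^2-6)/N>6K.\qquad\square$$

### 4.2 Robust Optimization

Let $\mathbb P_n$ be an empirical distribution on $Y$, and let $X$ be a set of at most $n$ candidate scenarios. For a network $G$ of distortion $K$, consider the distributions $\mathbb P$ on $X$ with $W_G(\mathbb P,\mathbb P_n)\le\delta$. This set lies between the RW ambiguity sets on $X$ of radii $\delta/K$ and $\delta$. Maximizing an expected loss over it is a linear program with one variable per arc, so Theorem 3.7 bounds the size of that program.

Conversely, a network that gives these inclusions for every radius and every reweighting of the data has distortion $K$. Theorems 3.3 and 3.8 therefore apply to it.

## 5 Conclusion

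The comparison between RW divergence and $W_2^2$ cannot be strengthened to one that preserves networks of linear size, uniformly in $\phi$, once $d\ge4$. For $\kappa\le n^{16/\sqrt d}$, the exponent of the worst-case size is governed, up to absolute constants, by the single quantity $d\log\kappa/\log n$.

Several questions remain. We have not closed the factor of two in Corollary 3.7.1, and our two bounds separate when $\kappa$ is much larger than $n^{16/\sqrt d}$. We prove no superlinear lower bound for $d\le3$, or for separable functions such as the Kullback–Leibler generator used in the GAN experiments of Guo et al. (2018). The unconditional lower bounds concern networks, not general linear programs or algorithms. Finally, Theorem 3.7 bounds the size of a network but not the time needed to find it.
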